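\documentclass[11pt]{amsart}
\usepackage[top=2.2cm,left=2.8cm,right=2.8cm,bottom=2.8cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tb}{\mathcal{T}_{\rm b}}
\newcommand{\Tf}{\mathcal{T}_{\rm f}}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Newton iterations for MFGC: an elementary proof]{Newton iterations for mean field games of controls: an elementary proof of quadratic convergence near stable solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

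\begin{document}

\begin{abstract}
We give an elementary proof of a theorem of Zorkot on second-order mean field games of controls on the torus: for regular data, and under a contraction condition on the interaction through the controls, Newton iterations started near a stable classical solution are well defined and converge quadratically. Replacing the heat kernel by a trigonometric polynomial in space and time splits the linearized fixed-point map into a linear contraction and an operator of finite rank. Stability then gives invertibility by linear algebra. The only estimate needed on the heat kernel is that it is integrable together with its gradient. The proof uses no H\"older estimate, compact embedding or Schur complement, and no theory of compact operators.
\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFG) model the equilibria of large populations of small, identical agents \cite{LL07,HMC06}. In mean field games of controls (MFGC), an agent reacts to the controls of the others as well as to their positions. The Hamilton--Jacobi--Bellman and Fokker--Planck (FP) equations are then coupled to a third relation, which in the model considered here defines a local average of the controls. Classical solutions were constructed by Kobeissi \cite{Kob22}, and finite difference approximations were studied by Achdou and Kobeissi \cite{AK21}.

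For MFG, Newton's method was analyzed at the continuous level by Camilli and Tang \cite{CT}, who treated time-dependent systems under a monotonicity condition. Berry, Ley and Silva \cite{BLS} treated a stationary system near solutions which are stable in the sense of Briani and Cardaliaguet \cite{BC18}, meaning that the linearized operator is injective. The main point is to pass from injectivity to invertibility. This is done in \cite{BLS} by regularity estimates, a compact embedding and the Fredholm alternative, and Berry \cite{Ber} does the same for time-dependent MFG. For MFGC, local quadratic convergence near stable solutions was proved by Zorkot \cite[Theorem~3.3]{Zor}. That proof, the only one we know of, derives H\"older estimates in space and time from bounds on the derivatives $\nabla\Gamma$, $\nabla^2\Gamma$ and $\partial_t\nabla\Gamma$ of the heat kernel, and deduces compactness from the Arzel\`a--Ascoli theorem. It then removes the noncompact control relation by a Schur complement and applies Fredholm theory.

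The purpose of this note is to prove Zorkot's theorem more simply, with the same norm, the same notion of stability and no additional assumption (Theorem~\ref{thm:main}). We write the system as $w=\Psi(w)$ and show that, at a classical solution $w^*$,
\[
\Psi'(w^*)=\text{linear contraction}+\text{operator of finite rank}
\]
for an equivalent norm. There are three simplifications. (a) A single $L^1$ approximation of the heat kernel replaces the higher derivative bounds, the H\"older estimates and the Arzel\`a--Ascoli theorem (Lemma~\ref{lem:heat}). (b) The control relation is not eliminated: it becomes part of the contraction once the average control has a small weight in the norm. (c) Fredholm theory is replaced by the fact that an injective square matrix is invertible. Beyond calculus, the Neumann series and Duhamel's formula, the only result we quote is Fej\'er's theorem.

The mild formulation and the bound \eqref{eq:control} are taken from \cite{Zor}, and the plan of deducing Newton convergence from stability is that of \cite{BLS}. The tools are classical. Splitting an integral operator into a finite-rank part and a small part is Schmidt's method \cite{Sch07}. The approximation of convolution operators by Fej\'er means and the rescaling of a triangular operator are textbook devices, and the last step of the proof is the usual Newton estimate \cite{Deu04}. In MFG, Fej\'er means were used by Nurbekyan and Sa\'ude \cite{NS} to approximate a nonlocal coupling. Our contribution is the observation that these tools suffice for the MFGC system.

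Section~\ref{sec:model} states the system and the assumptions, Section~\ref{sec:theory} gives the proof, and Section~\ref{sec:conclusions} concludes.

\section{The model}\label{sec:model}

Fix $T,\nu,\eps>0$ and $d\ge1$, and set $\T=\R^d/\mathbb Z^d$ and $Q=(0,T)\times\T$. The unknown $w=(u,m,Z)$ consists of a value function $u$, a density $m$ and an average control $Z$ with values in $\R^d$. Given a Hamiltonian $H(x,p,Z)$, a coupling $f(x,m)$ and a kernel $K(x,y)$, let $\K\phi(t,x)=\int_{\T}K(x,y)\phi(t,y)\dd y$ and
\begin{equation}\label{eq:abPhi}
a(w)=f(x,m)-H(x,Du,Z),\qquad b(w)=m\,H_p(x,Du,Z),\qquad \Phi(w)=-\frac{\K[b(w)]}{\K m+\eps}.
\end{equation}
Here $D$ is the spatial gradient, subscripts of $H$ and $f$ denote partial derivatives, and $\Phi(w)$ is defined when its denominator does not vanish. In this notation, the MFGC system of \cite{Zor} is
\begin{equation}\label{eq:mfgc}
\begin{cases}
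-\partial_tu-\nu\Delta u=a(w)&\text{in }Q,\\[2pt]
\partial_tm-\nu\Delta m=\dv b(w)&\text{in }Q,\\[2pt]
Z=\Phi(w)&\text{in }Q,\\[2pt]
u(T)=G,\quad m(0)=m_0&\text{in }\T.
\end{cases}
\end{equation}

\subsection{Assumptions}
The data satisfy the following conditions.
\begin{enumerate}[(i)]
\item $G\in C^1(\T)$, $m_0\in C^0(\T)$ and $m_0\ge0$.
\item $H\in C^3(\T\times\R^d\times\R^d)$.
\item $f\in C^2(\T\times\R)$.
\item $K\in C^1(\T\times\T)$ and $K\ge0$.
\item For some $\lambda_0\in[0,1)$ and all $x,p$, the map $Z\mapsto H_p(x,p,Z)$ is $\lambda_0$-Lipschitz. Equivalently, the matrix $H_{pZ}$ has operator norm at most $\lambda_0$ everywhere.
\end{enumerate}
Each of them follows from the assumption with the same number in \cite[Section~2.1]{Zor}. The contraction condition (v) goes back to \cite{Kob22}.

A solution of \eqref{eq:mfgc} is \emph{classical} if $u,Du,m,Z$ are continuous on $\bar Q$, the functions $u,m$ are $C^1$ in $t$ and $C^2$ in $x$ on $Q$, and the equations hold pointwise. Its density is nonnegative. Indeed, with $m_-=\max(-m,0)$, testing the FP equation with $-m_-$ gives
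\[
\frac12\frac{\mathrm d}{\mathrm dt}\int_{\T}m_-^2=-\int_{\T}\big(\nu|Dm_-|^2+m_-H_p\cdot Dm_-\big)\le\frac{\|H_p(\cdot,Du,Z)\|_\infty^2}{4\nu}\int_{\T}m_-^2,
\]
and $m_-(0)=0$.

\section{Newton iterations at the continuous level}\label{sec:theory}

\subsection{The Newton iterations}
The derivatives of the maps \eqref{eq:abPhi} in a direction $h=(v,\rho,\zeta)$ are
\begin{equation}\label{eq:derivatives}
\begin{gathered}
a'(w)h=f_m\rho-H_p\cdot Dv-H_Z\cdot\zeta,\qquad
b'(w)h=\rho H_p+m\,(H_{pp}Dv+H_{pZ}\zeta),\\[2pt]
\Phi'(w)h=-\frac{\K[b'(w)h]+\Phi(w)\,\K\rho}{\K m+\eps},
\end{gathered}
\end{equation}
with all coefficients evaluated at $w$. The Newton iterate $w^n=(u^n,m^n,Z^n)$ is obtained from $w^{n-1}$ by solving
\begin{equation}\label{eq:newton}
\begin{cases}
-\partial_tu^n-\nu\Delta u^n=a(w^{n-1})+a'(w^{n-1})(w^n-w^{n-1}),\\[2pt]
\partial_tm^n-\nu\Delta m^n=\dv\big[b(w^{n-1})+b'(w^{n-1})(w^n-w^{n-1})\big],\\[2pt]
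Z^n=\Phi(w^{n-1})+\Phi'(w^{n-1})(w^n-w^{n-1}),\\[2pt]
u^n(T)=G,\quad m^n(0)=m_0.
\end{cases}
\end{equation}
After inserting \eqref{eq:derivatives}, this is system (3.1) of \cite{Zor}.

\subsection{Quadratic convergence}
As in \cite{Zor}, we work in the Banach space
\[
\begin{gathered}
X=C^{1,0}(\bar Q)\times C^0(\bar Q)\times C^0(\bar Q;\R^d),\\
\|(u,m,Z)\|_X=\|u\|_\infty+\|Du\|_\infty+\|m\|_\infty+\|Z\|_\infty,
\end{gathered}
\]
where $u\in C^{1,0}(\bar Q)$ means that $u$ and $Du$ are continuous on $\bar Q$.

The heat kernel $\Gamma_\tau$ on $\T$ is the periodization of $\gamma_\tau(y)=(4\pi\nu\tau)^{-d/2}e^{-|y|^2/(4\nu\tau)}$. By scaling,
\begin{equation}\label{eq:heat}
\|\Gamma_\tau\|_{L^1(\T)}=1,\qquad
\|\nabla\Gamma_\tau\|_{L^1(\T)}\le\|\nabla\gamma_\tau\|_{L^1(\R^d)}=\tau^{-1/2}\|\nabla\gamma_1\|_{L^1(\R^d)}.
\end{equation}
For $g\in C^0(\bar Q)$ and $F\in C^0(\bar Q;\R^d)$, consider the Duhamel integrals
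\[
\Tb[g](t)=\int_t^T\Gamma_{s-t}*g(s)\dd s,\qquad
\Tf[\dv F](t)=\int_0^t\sum_{i=1}^d\partial_i\Gamma_{t-s}*F_i(s)\dd s,
\]
and set $\bar u(t)=\Gamma_{T-t}*G$ and $\bar m(t)=\Gamma_t*m_0$. By (i), $\bar u\in C^{1,0}(\bar Q)$ and $\bar m\in C^0(\bar Q)$. Following \cite{Zor}, we read the linear systems in the \emph{mild} sense. Thus the backward equation with source $g$ and datum $G$ means $u=\bar u+\Tb[g]$, and the forward equation with source $\dv F$ and datum $m_0$ means $m=\bar m+\Tf[\dv F]$. For zero data, $\bar u$ and $\bar m$ are omitted.

We recall Fej\'er's theorem \cite[Sections~1.2 and~3.1]{Gra14}: if $\phi$ is integrable on a torus of any dimension, then its Fej\'er means, that is, its convolutions with the products of one-dimensional Fej\'er kernels of order $N$, are trigonometric polynomials which converge to $\phi$ in $L^1$ as $N\to\infty$.

\begin{lemma}\label{lem:heat}
The operators $\Tb:C^0(\bar Q)\to C^{1,0}(\bar Q)$ and $\Tf\circ\dv:C^0(\bar Q;\R^d)\to C^0(\bar Q)$ are well defined, and each is a limit in operator norm of bounded operators of finite rank.
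\end{lemma}

\begin{proof}
On the torus $(\R/2T\mathbb Z)\times\T$, let $k(\tau,y)=\Gamma_\tau(y)$ for $0<\tau<T$ and $k(\tau,y)=0$ for $-T\le\tau\le0$. Then
\[
\begin{aligned}
\Tb[g](t,x)&=\int_Qk(s-t,x-y)\,g(s,y)\dd y\dd s,\\
\Tf[\dv F](t,x)&=\int_Q\nabla k(t-s,x-y)\cdot F(s,y)\dd y\dd s.
\end{aligned}
\]
By \eqref{eq:heat}, $k$ and its spatial gradient $\nabla k$ are integrable. Since convolution commutes with $\nabla$, the Fej\'er means $k_N$ of $k$ satisfy
\[
\delta_N:=\|k_N-k\|_{L^1}+\|\nabla k_N-\nabla k\|_{L^1}\to0 .
\]
Replace $k$ by $k_N$ in the two integrals. This gives bounded operators with values in a finite-dimensional space of trigonometric polynomials in $(t,x)$. Uniformly on $\bar Q$, the integrals change by at most $\delta_N\|g\|_\infty$ and $\delta_N\|F\|_\infty$, and the $x$-gradient of the first new integral is within $\delta_N\|g\|_\infty$ of $\int_Q\nabla k(s-t,x-y)g(s,y)\dd y\dd s$. By uniform convergence, $\Tb[g]$ belongs to $C^{1,0}(\bar Q)$ and has this gradient, and $\Tf[\dv F]$ is continuous. The same bounds give convergence in operator norm.
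\end{proof}

\begin{definition}[{\cite[Definition~3.2]{Zor}}]\label{def:stable}
A classical solution $w^*$ of \eqref{eq:mfgc} is \emph{stable} if every mild solution $h=(v,\rho,\zeta)\in X$ of
\begin{equation}\label{eq:lin}
-\partial_tv-\nu\Delta v=a'(w^*)h,\qquad
\partial_t\rho-\nu\Delta\rho=\dv\big[b'(w^*)h\big],\qquad
\zeta=\Phi'(w^*)h,
\end{equation}
with $v(T)=0$ and $\rho(0)=0$, vanishes.
\end{definition}

\begin{theorem}[{\cite[Theorem~3.3]{Zor}}]\label{thm:main}
Under assumptions (i)--(v), every stable classical solution $w^*=(u^*,m^*,Z^*)$ of \eqref{eq:mfgc} admits constants $\eta,C>0$ with the following property. For any $w^0\in X$ with $\|w^0-w^*\|_X\le\eta$, each of the successive systems \eqref{eq:newton} has exactly one mild solution $w^n\in X$, the sequence $w^n$ converges to $w^*$ in $X$, and
\[
\|w^n-w^*\|_X\le C\,\|w^{n-1}-w^*\|_X^2,\qquad n\ge1.
\]
\end{theorem}

\begin{proof}
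\emph{Step 1 (fixed-point form).} Since $\K m^*+\eps\ge\eps$, the map
\[
\Psi(w)=\big(\bar u+\Tb[a(w)],\ \bar m+\Tf[\dv b(w)],\ \Phi(w)\big)\in X
\]
is defined near $w^*$. It is composed of bounded affine maps and of pointwise substitutions into three $C^2$ functions: $f-H$, $mH_p$, and the quotient $(\xi,s)\mapsto-\xi/(s+\eps)$ on $\{s>-\eps\}$. Their second derivatives are bounded on compact sets, so Taylor's formula at each point of $\bar Q$ shows that these substitutions are Fr\'echet differentiable in the uniform norm, with locally Lipschitz derivatives. By the chain rule, there are $r,L>0$ such that $\Psi'$ is $L$-Lipschitz on the ball $\|w-w^*\|_X\le r$.

Duhamel's formula gives $w^*=\Psi(w^*)$. The mild form of \eqref{eq:newton} is
\begin{equation}\label{eq:step}
w^n=\Psi(w^{n-1})+\Psi'(w^{n-1})(w^n-w^{n-1}),
\end{equation}
and that of \eqref{eq:lin} is $h=Ah$, where $A=\Psi'(w^*)$. Stability therefore says that $I-A$ is injective.

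\smallskip
\emph{Step 2 (contraction plus finite rank).} We show that $I-A$ has a bounded inverse. By \eqref{eq:derivatives}, (v) and $K,m^*\ge0$,
\begin{equation}\label{eq:control}
\big|\Phi'(w^*)(0,0,\zeta)\big|=\frac{\big|\K[m^*H_{pZ}\zeta]\big|}{\K m^*+\eps}\le\lambda_0\|\zeta\|_\infty .
\end{equation}
Let $c=\|\Phi'(w^*)\|$, fix $\theta>0$ with $\theta c<1$, and give $X$ the equivalent norm
\[
\|(v,\rho,\zeta)\|_\theta=\|(v,\rho,0)\|_X+\theta\|\zeta\|_\infty .
\]
The last row of $A$, namely $Bh=(0,0,\Phi'(w^*)h)$, is then a contraction, because
\[
\|Bh\|_\theta\le\theta c\,\|(v,\rho,0)\|_X+\lambda_0\theta\|\zeta\|_\infty\le\max\{\theta c,\lambda_0\}\,\|h\|_\theta .
\]
The other two rows,
\[
(A-B)h=\big(\Tb[a'(w^*)h],\ \Tf[\dv(b'(w^*)h)],\ 0\big),
\]
form a norm limit of finite-rank operators by Lemma~\ref{lem:heat}. Choose a bounded $R$ of finite rank with $\|A-B-R\|_\theta<1-\|B\|_\theta$. Then $E=A-R$ satisfies $\|E\|_\theta<1$, so $I-E$ is invertible by the Neumann series, and
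\begin{equation}\label{eq:factor}
I-A=(I-E)(I-S),\qquad S=(I-E)^{-1}R .
\end{equation}
The range $V$ of $S$ has finite dimension. The operator $I-S$ is injective, by stability, and maps $V$ into $V$. Its restriction to $V$ thus has an inverse $J:V\to V$, and
\[
(I-S)(I+JS)=I-S+S=I .
\]
Hence $I-S$ is bijective on $X$, with bounded inverse $I+JS$. By \eqref{eq:factor}, $I-A$ has a bounded inverse too.

\smallskip
\emph{Step 3 (the error recursion).} Return to the norm $\|\cdot\|_X$, and set
\[
M=\|(I-A)^{-1}\|,\qquad C=LM,\qquad \eta=\min\{r,1/(2C)\}.
\]
Suppose that $e=w^{n-1}-w^*$ satisfies $\|e\|_X\le\eta$. Then $\|\Psi'(w^{n-1})-A\|\le1/(2M)$, so by the Neumann series $I-\Psi'(w^{n-1})$ has an inverse of norm at most $2M$. Thus \eqref{eq:step} has exactly one solution $w^n\in X$. Subtracting $w^*=\Psi(w^*)$ from \eqref{eq:step} gives
\[
\begin{aligned}
\big(I-\Psi'(w^{n-1})\big)(w^n-w^*)&=\Psi(w^*+e)-\Psi(w^*)-\Psi'(w^*+e)e\\
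&=\int_0^1\big[\Psi'(w^*+se)-\Psi'(w^*+e)\big]e\dd s .
\end{aligned}
\]
The integral has norm at most $\frac L2\|e\|_X^2$. Therefore $\|w^n-w^*\|_X\le C\|e\|_X^2\le\frac12\|e\|_X$, and the theorem follows by induction on $n$.
\end{proof}

\begin{remark}
The factorization \eqref{eq:factor} was obtained without stability, and $\ker(I-S)\subset V$. Under (i)--(v), a classical solution is therefore stable if and only if the finite determinant $\det\big((I-S)|_V\big)$ is nonzero.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Under (i)--(v), the quadratic convergence of Newton iterations near a stable classical solution of \eqref{eq:mfgc} rests on two inequalities: the heat kernel bound \eqref{eq:heat} and the averaging bound \eqref{eq:control}. Together they reduce the linearized system to a square linear system in finitely many unknowns, which is nonsingular by stability. Like the original theorem, the result is local and concerns the continuous problem on the torus. Sufficient conditions for stability, iterations on reduced unknowns and semi-Lagrangian discretizations are treated in \cite{Zor} and have not been revisited here.

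\end{document}
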